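# Regression Does Not Suffice for Policy Optimization in Fixed-Horizon Offline RL with Linear $q^\pi$-Realizability and Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether fixed-horizon offline reinforcement learning (RL) reduces to regression over the value class. Under concentrability and Bellman completeness, it does. Recent work shows that completeness can be replaced, for statistical purposes, by realizability of every policy's action-value function ($q^\pi$-realizability). We prove that the reduction does not survive this replacement. Consider any learner that uses the value class by minimizing convex losses over it. Given transitions from a known behavior policy, or whole trajectories from two known behavior policies, it needs exponentially many samples or minimizations in the horizon to find a near-optimal policy. Fitted Q-iteration matches the bound up to a polynomial. The obstacle is computational and specific to optimization. Polynomially many regressions suffice for policy evaluation, and they also suffice for optimization if the learner may regress on products of features.

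## 1 Introduction and Overview of Results

Most offline RL algorithms use their function class in one way: they construct a loss from the data and minimize it. This has a firm justification under two assumptions. The data must cover every policy (*concentrability*, with coefficient $C$), and the class must be closed under Bellman backups (*Bellman completeness*). One regression for each of the $H$ stages then solves policy evaluation and policy optimization [Chen and Jiang, 2019; Le et al., 2019].

Enlarging a class can destroy completeness. It cannot destroy *$q^\pi$-realizability*, which asks only that the class contain the action-value function of every policy. For general data distributions, this assumption and concentrability are not enough [Foster et al., 2022]. With linear classes and trajectory data, they are enough for optimization [Tkachuk et al., 2024] and for evaluation [Tkachuk et al., 2026]. Both papers leave computation open. Zheng [2026] and Zhao and Qin [2026] have since given learners whose time and sample costs are polynomial in the feature dimension $d$.

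All of these learners invert a $d\times d$ feature covariance matrix. That is impossible for a rich class, such as the convex hull of exponentially many functions, which one can hope to access only by regression. So does $q^\pi$-realizability give what completeness gives, namely a reduction to regression?

**Our main result is that it does not** (Theorem 1). We allow the learner unlimited computation and exact minimization of any convex loss over the class, jointly across stages. It still needs $(C/3H^4)^{\Omega(H)}$ samples or minimizations to reach constant accuracy. The hard instances have two actions and statistical complexity $\log d=O(H^2\log^2C)$.

Two supporting theorems locate the obstacle.

- **The bound is tight.** Fitted Q-iteration uses $C^{O(H)}$ samples (Theorem 2). For $C\ge 9H^8$, no choice of targets, weights or convex losses improves on it by more than a polynomial.
- **Evaluation is easy.** It needs only polynomially many samples and regressions under the same assumptions (Theorem 3).
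- **Second moments are what is missing.** Optimization also becomes polynomial if the learner may regress on products of two features (Theorem 3).

These results also address a remark in Section 4.2 of Tkachuk et al. [2026], who expect that samples from the behavior policy's marginals cannot replace its trajectories. Statistically they can, by Theorem 3. For regression-based optimization they cannot: the cost is $C^{\Theta(H)}$ with marginals and at most $C^{O(\sqrt H)}$ with trajectories of one known memoryless policy. Whether that last case admits a polynomial bound remains open.

| Objective | Bellman complete, regression on $\mathcal F$ | $q^\pi$-realizable, regression on $\mathcal F$ | $q^\pi$-realizable, also on products |
|---|---|---|---|
| Policy evaluation | ✓ [Le et al., 2019] | ✓ Theorem 3 | ✓ Theorem 3 |
| Policy optimization | ✓ [Chen and Jiang, 2019] | ✗ **Theorem 1** | ✓ Theorem 3 |

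*Table 1: Results for marginal data under concentrability. A ✓ means that polynomially many samples and calls suffice. The ✗ is an exponential lower bound.*

The closest lower bounds are of two kinds. Foster et al. [2022] and Jia et al. [2024] give instances in which a polynomial dataset does not determine the answer, whereas in our instances it does. Golowich et al. [2024] and Rohatgi and Foster [2025] separate RL from regression through the difficulty of exploration, whereas our data already cover every policy.

Section 2 gives the setting and Section 3 states the results. Section 4 describes the hard instances and the learners. The proofs are in the appendices.

## 2 Problem Setting

**Notation.** We consider a Markov decision process (MDP) with finite state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$, start state $\mathcal S_1=\{s_1\}$ and finite action set $\mathcal A$. Transitions move from one stage to the next. Rewards are nonnegative and sum to at most $1$ along every path. All functions are zero at stage $H+1$.

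For a memoryless policy $\pi$, let $v^\pi$ and $q^\pi$ be its value functions and $\nu^\pi_h$ the law of its stage-$h$ state-action pair. Let $\pi^\star$ be an optimal policy, with values $v^\star$ and $q^\star$. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$, and $f_h$ for the restriction of $f$ to stage $h$.

### 2.1 Assumptions and Objective

Let $\phi:\mathcal S\times\mathcal A\to[-1,1]^d$ be a feature map whose first coordinate is the constant $1$. Define

$$\mathcal F_h=\{\langle\phi(\cdot,\cdot),\theta\rangle\text{ on }\mathcal S_h\times\mathcal A:\ \|\theta\|_1\le1\},\qquad \mathcal F=\mathcal F_1\times\dots\times\mathcal F_H .$$

Regression over $\mathcal F_h$ has sample cost proportional to $\log d$ (Lemma 9), so $d$ may be exponentially large. Let $\mathcal F^{(2)}_h$ be the class defined in the same way from the $d^2$ products $\phi_i\phi_j$. It contains $f^2$ for every $f\in\mathcal F_h$.

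**Assumption 1 ($q^\pi$-Realizability).** Every memoryless policy $\pi$ has $q_h^\pi\in\mathcal F_h$ at every stage.

**Assumption 2 (Data).** The dataset has one of the following forms.

- **(M)** *Marginal data.* Each stage has $n$ transitions $(S,A,R,S')$ with $(S,A)\sim\nu_h^{\pi^b}$, for a memoryless behavior policy $\pi^b$. All transitions are independent.
- **(T1)** There are $n$ independent trajectories of one memoryless policy $\pi^b$.
- **(T2)** There are $n$ independent trajectories. Each follows one of two memoryless policies, chosen by a fair coin.

Let $\mu_h$ be the law of a logged stage-$h$ pair. Trajectories can simulate marginal data at a cost of a factor $H$, by keeping one transition from each. For (T2), the corresponding memoryless policy is $\pi^b(a|s)\propto\mu_h(s,a)$.

**Assumption 3 (Concentrability).** Every memoryless policy $\pi$ has $\nu_h^\pi\le C\mu_h$ at every stage.

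Policy optimization asks for $\hat\pi$ with $v^\star(s_1)-v^{\hat\pi}(s_1)\le\epsilon$. Policy evaluation asks for $\hat v$ with $|\hat v-v^{\pi^e}(s_1)|\le\epsilon$, for a given memoryless policy $\pi^e$.

A *regression* on a class returns a minimizer of $\sum_iw_i(f(x_i)-y_i)^2$, where the learner chooses the inputs, the labels and the weights $w_i\ge0$. Our upper bounds use only regressions. Our lower bound allows more.

**Definition (Convex learner).** A convex learner knows $\mathcal S,\mathcal A,H,C,d$ and the behavior policies. It may be randomized and has unlimited computation. It accesses $\phi$ through adaptively chosen *calls* of two kinds:

1. It names a coordinate of $\phi$ and receives that coordinate on all of $\mathcal S\times\mathcal A$.
2. It names a convex function $\mathcal L:\mathbb R^{\mathcal S\times\mathcal A}\to\mathbb R$ and receives an exact minimizer of $\mathcal L$ over $\mathcal F$, together with its parameters.

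The learner must succeed however ties between minimizers are broken.

## 3 Results

Our main result is the following lower bound (proof: Appendix A).

**Theorem 1 (Lower Bound for Policy Optimization).** Let $H\ge4$, $C\ge12H^4$ and

$$N=\Big(\frac{C}{3H^4}\Big)^{(H-3)/2}.$$

Let the data have form (M) or (T2). Consider a convex learner that uses $n\le N/10$ and makes at most $N/10$ calls. There is an instance satisfying Assumptions 1–3, with $|\mathcal A|=2$ and $\log d=O(H^2\log^2C)$, and a tie-breaking rule, such that with probability at least $1/2$,

$$v^\star(s_1)-v^{\hat\pi}(s_1)>1/200 .$$

For $C\ge9H^8$ we have $N\ge C^{(H-3)/4}$. The next theorem shows that this is the right order of the exponent (proof: Appendix B). Throughout, $\epsilon,\delta\in(0,1)$.

**Theorem 2 (Fitted Q-Iteration).** Let Assumptions 1–3 hold and let $\ell\in\{1,\dots,H\}$. If $\ell>1$, suppose that the data have form (T1) and that $\pi^b$ is known. Then $H$ regressions on the classes $\mathcal F_h$ solve policy optimization with probability at least $1-\delta$, using

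$$n=O\big(H^7\,C^{\,2\ell+2H/\ell+2}\,\epsilon^{-4}\log(2dH/\delta)\big).$$

The choice $\ell=1$ gives $C^{O(H)}$ for all three forms of data. The choice $\ell=\lceil\sqrt H\rceil$ gives $C^{O(\sqrt H)}$ for (T1).

The last theorem shows that Theorem 1 is not caused by a lack of information (proof: Appendix B).

**Theorem 3 (Evaluation, and Optimization with Products).** Let Assumptions 1–3 hold, with the behavior policies unknown. With probability at least $1-\delta$, using a number of samples and regressions polynomial in $(H,C,\log d,1/\epsilon,\log(1/\delta))$:

1. policy evaluation is solved by regressions on $\mathcal F_h$;
2. policy optimization is solved by regressions on $\mathcal F_h$ and $\mathcal F_h^{(2)}$.

The polynomials in Theorem 3 have high degree, and we have not optimized them. Theorem 1 is a black-box lower bound. It does not exclude algorithms that exploit the form of a particular feature map.

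## 4 Hard Instances, Learners and Background

Section 4.1 recalls how errors grow in fitted Q-iteration. Sections 4.2 and 4.3 contain the main contribution, an instance that forces this growth on every convex learner. Section 4.4 gives the learners for Theorem 3.

### 4.1 Fitted Q-Iteration without Bellman Completeness

Let $(X,Y)$ be a random input and label, and let $w\ge0$ be a weight function. We call $\hat f\in\mathcal G$ a *$\zeta$-fit* over the class $\mathcal G$ if

$$\mathbb E\big[w(X)(\hat f(X)-f(X))^2\big]\le\mathbb E\big[w(X)(\mathbb E[Y|X]-f(X))^2\big]+\zeta\qquad\text{for all }f\in\mathcal G.\tag{1}$$

The weight is $1$ unless stated otherwise. One regression on fresh samples produces a fit (Lemma 9).

The learner of Theorem 2 is fitted Q-iteration with the importance-weighted multi-step targets of Precup et al. [2000]. For $h=H,\dots,1$, it sets $t=\min\{h+\ell,H+1\}$ and fits $\hat q_h\in\mathcal F_h$ to

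$$Y=\Big(\prod_{u=h+1}^{t-1}\frac{\hat\pi(A_u|S_u)}{\pi^b(A_u|S_u)}\Big)\Big(\sum_{u=h}^{t-1}R_u+\hat q_t(S_t,\hat\pi)\Big).\tag{2}$$

It then makes $\hat\pi$ greedy for $\hat q_h$ at stage $h$. Without completeness, each backup may multiply the squared error by $C$. An error on a very rare set at the last stage can therefore become a constant error at the start.

### 4.2 The Hard MDPs

Following Weisz et al. [2023], say that a state has *range zero* if all its actions have equal value under every policy. The learners of Tkachuk et al. [2024, 2026] skip such states. We mix range-zero states among valuable ones so that regression cannot separate them.

We borrow two ingredients. Random labels on a large state space come from Foster et al. [2022]. States that appear to persist under the data, but leave within two steps, follow the aggregation examples of Jia et al. [2024]. The new requirement is that *every* policy's value function be both realizable and invisible to regression.

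**Parameters.** Set $\lambda=1/H$ and $\beta=\sqrt{3H^4/C}\le1/2$. Let $\beta_2=1$, and let $\beta_h=\beta$ for $h\ge3$. Define

$$p_2=\frac12,\qquad \frac{p_{h+1}}{1-p_{h+1}}=\beta_h\,\frac{p_h}{1-p_h}.$$

Then $p_h\le1/2$ and $p_H\le\beta^{H-3}=1/N$. Let $M$ be the least power of two with $M\ge C^{3H}$.

**States.** Each stage $h\ge2$ has $M$ *live* states. Each stage $h\ge3$ also has one *sink*. Every live state receives a hidden type, drawn independently from the law $b_h$ below.

| Type | Probability $b_h$ | $\sigma_h$ | $\iota$ |
|---|---|---|---|
| good | $\beta_h(1-p_h)$ | $1-\lambda$ | $0$ |
| undecided | $1-\beta_h$ | $(1-\lambda)(1-p_h)$ | $0$ |
| doomed | $\beta_hp_h(1-\lambda)$ | $0$ | $1$ |
| dead | $\beta_hp_h\lambda$ | $0$ | $0$ |

We call the assignment of types a *labeling*. It is *valid* if every type of positive probability occurs at every stage. To *move to a type* means to move to a uniformly random next-stage state of that type.

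**Transitions.** The actions are *go* and *stop*. From $s_1$, both actions move to a type drawn from $b_2$. From any state at a stage $2\le h<H$:

- With probability $\lambda$ there is a *restart*, which moves to a type drawn from a law $\rho_{h+1}$ defined below.
- Otherwise, if the state is live and the action is go, the process moves to good with probability $\sigma_h$, to dead with probability $\iota$, and to the sink with the remaining probability.
- In all other cases it moves to the sink.

**Rewards.** At a live state of stage $H$, go pays $1/5$ with probability $\sigma_H$. At stage $2$, stop pays $\Delta/2$, where

$$\Delta=\tfrac15(1-\lambda)^{2H-3}\ge 1/(5e^2).$$

All other rewards are zero.

**Behavior and restarts.** Let $\gamma_h$ put mass $1-p_h$ on good and $p_h$ on dead.

For (T2), set $\rho_h=b_h$. One behavior policy acts uniformly at odd stages and stops at even stages. The other does the reverse.

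For (M), let $\pi^b$ choose go with probability $\alpha=\beta\lambda^2$ everywhere. Starting from $m_2=1$, set

$$\kappa_{h+1}=m_h\alpha(1-\lambda)\,\mathbb E_{b_h}[\sigma_h+\iota],\qquad m_{h+1}=\lambda+\kappa_{h+1},\qquad \lambda\rho_{h+1}=m_{h+1}b_{h+1}-\kappa_{h+1}\gamma_{h+1}.$$

**The hidden part of the value function.** Action values will depend on the type only through

$$\xi_h=\sigma_h-(1-\lambda)(1-p_h)\in[-1,1].$$

A logged transition reveals whether the next state is live, and this depends on the type only through $\sigma_h+\iota$. The table makes these two quantities uncorrelated.

**Lemma 4.** The following hold at every stage where the terms are defined.

1. $\mathbb E_{b_h}[\xi_h]=0$ and $\mathbb E_{b_h}[\xi_h(\sigma_h+\iota)]=0$.
2. Suppose the type has law $b_h$, the action is go and no restart occurs. Given that the next state is live, its type has law $\gamma_{h+1}$.
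3. $\rho_h$ is a probability law, $\lambda\rho_h\le b_h$, and $\mathbb E_{\gamma_h}[\xi_h]=\mathbb E_{\rho_h}[\xi_h]=0$.
4. In (M), the logged stage-$h$ state is live with probability $m_h\ge\lambda$. Given that it is live, its type has law $b_h$.

For $h\ge3$, the variance of $\xi_h$ under $\gamma_h$ is $1/\beta$ times its variance under $b_h$. So the hidden types affect second moments of the data while leaving first moments unchanged.

### 4.3 Hiding a Feature from Convex Minimization

Let $k$ be the least integer with $4^k\ge HN$. Take sign vectors $\chi_1,\dots,\chi_{M^{2k}}\in\{\pm1\}^M$ such that any $2k$ coordinates of a uniformly chosen $\chi_j$ are independent fair signs. For example, identify the coordinates with the field of order $M$, and take one bit of the value of each polynomial of degree less than $2k$.

Let $\psi(s,a)=\mathbb 1\{s\text{ live},\,a=\text{go}\}$. The coordinates of $\phi$ are:

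- the three functions $1$, $\mathbb 1\{a=\text{stop}\}$ and $\psi$;
- the *decoys* $\chi_j(s)\psi(s,a)$, where the live states of each stage are numbered $1,\dots,M$;
- $4^k$ *slots*, all zero except one uniformly random slot, which holds the *planted feature* $\frac12\xi_h(s)\psi(s,a)$.

Thus $\log d=O(k\log M)=O(H^2\log^2C)$. Only the planted feature depends on the labeling.

**Lemma 5.** For every valid labeling, Assumptions 1 and 3 hold. At stage $2$, go is optimal at good states and stop is optimal at all other states. The other action has $q^\star$-value smaller by $\Delta/2$.

So the learner must find the labeling at stage $2$. The next two lemmas show why a convex loss does not reveal it.

**Lemma 6.** Let $n\le N/10$. The joint law of the labeling and the dataset is within total variation distance $0.11$ of a law $\mathbb Q$ with the following properties, conditionally on the dataset.

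1. At each stage, the variables $\xi_h(s)$ for live $s$ are independent and have mean zero.
2. The live states absent from the dataset have independent types with law $b_h$.

**Lemma 7.** Let $\xi\in[-1,1]^M$ have independent mean-zero coordinates. For every fixed $y\in\mathbb R^M$,

$$\Pr\Big(\tfrac12|\langle y,\xi\rangle|>\max_j|\langle y,\chi_j\rangle|\Big)\le4^{-k}.$$

We apply Lemma 7 to a subgradient of the learner's loss. With high probability, some decoy is at least as good a descent direction as the planted feature. An exact minimizer then has no need of the planted feature.

### 4.4 Learners Based on Balancing

The learners for Theorem 3 compute weights stage by stage so that moments match, as in Li and Jiang [2026]. To keep the weights bounded, they replace the target's action on a set of small $\mu$-measure. The modified policy is still realizable, which is the principle behind skipping and behind the replacement policies of Zhao and Qin [2026].

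**Lemma 8 (Balancing).** Fix a memoryless policy $\pi$, a stage $h_0\ge0$, a class $\mathcal G\in\{\mathcal F,\mathcal F^{(2)}\}$, and numbers $K\ge1$ and $0<\eta\le1/H$. Stage $0$ is a dummy stage that leads to $s_1$. Let $w_{h_0}=1$ and $T=\lceil9K^2|\mathcal A|^2/\eta^2\rceil$.

Using $T$ fits of accuracy $1/T$ per stage, one can construct weights $w_h\in[0,K]$ and a policy $\pi'$ on the stages $h>h_0$ such that

$$\big|\mathbb E[w_{h-1}(S,A)\,g(S',\pi')]-\mathbb E_{\mu_h}[w_hg]\big|\le\eta\qquad\text{for all }g\in\mathcal G_h,\tag{3}$$

$$\mathbb E_{\mu_{h_0}}\big|q^{\pi'}_{h_0}-q^{\pi}_{h_0}\big|\le2HC/K.\tag{4}$$

Here $(S,A,S')$ is a logged transition of stage $h-1$. For $h_0=0$, the left side of (4) is $|v^{\pi'}(s_1)-v^\pi(s_1)|$.

**Evaluation learner.** Balance $\pi^e$ from $h_0=0$ with $\mathcal G=\mathcal F$. Return an empirical estimate of $\sum_h\mathbb E[w_h(S,A)R]$ from fresh transitions.

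**Optimization learner.** For $h_0=H,\dots,1$:

1. Balance the part of $\hat\pi$ already constructed, from stage $h_0$, with $\mathcal G=\mathcal F^{(2)}$.
2. For $h=H,\dots,h_0$, compute an $\eta$-fit $f_h\in\mathcal F_h$ with weight $w_h$ and label $R+f_{h+1}(S',\pi')$.
3. Make $\hat\pi$ greedy for $f_{h_0}$ at stage $h_0$.

The outer loop is policy search by dynamic programming [Bagnell et al., 2003]. Reweighting to make a projected backup nonexpansive is an idea of Kolter [2011]; see also van der Laan and Kallus [2025].

## Appendix A: Analysis of the Lower Bound

**Proof of Lemma 4.** The function $\xi_h$ equals $(1-\lambda)p_h$ on good states and $0$ on undecided states. It equals $-(1-\lambda)(1-p_h)$ on doomed and dead states. Its mean is therefore zero under $b_h$ and under $\gamma_h$. Moreover,

$$\mathbb E_{b_h}[\xi_h(\sigma_h+\iota)]=\beta_h(1-p_h)\cdot(1-\lambda)p_h\cdot(1-\lambda)-\beta_hp_h(1-\lambda)\cdot(1-\lambda)(1-p_h)=0 .$$

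This proves claim 1.

In claim 2, the next type is good with probability $(1-\lambda)(1-p_h)$ and dead with probability $(1-\lambda)\beta_hp_h$. The odds of dead to good are $p_{h+1}/(1-p_{h+1})$, as required.

Claim 3 is now immediate for (T2). For (M) and $h\ge3$, induction gives $\kappa_h\le\alpha$ and $\lambda\le m_h\le1/2$. The table gives $b_h\ge\beta\lambda\gamma_h$, so

$$m_hb_h\ge\alpha\gamma_h\ge\kappa_h\gamma_h .$$

Hence $\rho_h\ge0$. Its total mass is $(m_h-\kappa_h)/\lambda=1$, and $\lambda\rho_h\le b_h$. It is a linear combination of $b_h$ and $\gamma_h$, so $\xi_h$ has mean zero under it.

Claim 4 follows by induction. By claim 2, the logged measure on live types at stage $h+1$ is $\lambda\rho_{h+1}+\kappa_{h+1}\gamma_{h+1}=m_{h+1}b_{h+1}$. ∎

**Proof of Lemma 5.** *Realizability.* Fix a memoryless policy $\pi$. We show by backward induction that, for $h\ge2$, there are $z_h,c_h\in[0,1/5]$ with

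$$q_h^\pi(s,a)=z_h+c_h\,\sigma_h(s)\,\psi(s,a)+\tfrac\Delta2\,\mathbb 1\{h=2,\ a=\text{stop}\}.\tag{5}$$

At stage $H$, take $z_H=0$ and $c_H=1/5$.

Suppose (5) holds at stage $h+1\ge3$. Then the sink and all dead states at that stage have value $z_{h+1}$, whatever $\pi$ does there. Let $\bar v$ be the average of $v^\pi$ over the good states of that stage. Then $0\le\bar v-z_{h+1}\le c_{h+1}$. The transition rule gives (5) at stage $h$, with

$$z_h=\lambda\,\mathbb E[v^\pi(S')\mid\text{restart}]+(1-\lambda)z_{h+1},\qquad c_h=(1-\lambda)(\bar v-z_{h+1}).$$

We have $z_h\le1/5$ because at most $1/5$ is paid after stage $2$.

The function $\sigma_h\psi$ is $(1-\lambda)(1-p_h)\psi$ plus twice the planted feature. So (5) has a parameter of $\ell_1$-norm at most $\frac15+\frac15+\frac25+\frac1{10}\le1$. At stage $1$, $q^\pi$ is a constant in $[0,1]$.

*Optimal actions.* By (5), go is optimal at all stages $h\ge3$. For $\pi^\star$ this gives $c_h=(1-\lambda)^2c_{h+1}$, and hence $(1-\lambda)c_2=\Delta$. Stage $2$ has no undecided states. So go is worth $z_2+\Delta$ at good states and $z_2$ at the others, while stop is worth $z_2+\Delta/2$.

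*Concentrability.* We claim that, under any policy, the stage-$h$ state has type $\tau$ with probability at most $3b_h(\tau)/(\beta\lambda)$. At stage $2$ the probability is exactly $b_2(\tau)$. For $h\ge3$:

- The claim is trivial for good and undecided, since $b_h(\tau)\ge\beta/2$.
- Doomed states are entered only by restarts. Their probability is $\lambda\rho_h(\text{doomed})\le b_h(\text{doomed})$.
- Dead states are entered by restarts or from doomed states. Their probability is at most
$$b_h(\text{dead})+\beta_{h-1}p_{h-1}\le b_h(\text{dead})+2p_h\le 3b_h(\text{dead})/(\beta\lambda).$$

The data give each pair of a type $\tau$ and an action probability at least $\lambda\alpha b_h(\tau)$. For (M), this is claim 4 of Lemma 4. For (T2), the probability is at least $\lambda b_h(\tau)/4$, and $\alpha\le1/4$.

States of the same type are equally likely under every policy. The density ratio at live states is therefore at most

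$$\frac{3}{\beta\lambda^2\alpha}=\frac{3H^4}{\beta^2}=C.$$

At $s_1$ and at the sinks, each action has logged probability at least $\alpha/2\ge1/C$. ∎

**Proof of Lemma 6.** Replace every live state in the dataset by its type, and call the result the *typed dataset*. The behavior policies ignore the state, so the law of the typed dataset does not depend on the labeling.

The true experiment can thus be run in two steps. First draw the labeling and the typed dataset independently. Then replace each occurrence of a type by an independent uniform state of that type. If no such state exists, output a dummy symbol.

*Step 1: change the last reward.* Let go at stage $H$ pay with probability $\sigma_H+\iota$ instead of $\sigma_H$. This matters only if a logged stage-$H$ action is taken at a doomed state. That event has probability at most $np_H\le0.1$. Call the modified experiment $\mathbb P'$.

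*Step 2: define $\mathbb Q$.* Draw the typed dataset as in $\mathbb P'$. It has $n_h\le2n$ live occurrences at stage $h$. Assign them distinct uniformly random states, and label these states with the corresponding types. Label all other live states independently from $b_h$. Property 2 holds by construction.

Let $M_h(\tau)$ be the number of stage-$h$ states of type $\tau$. On the support of $\mathbb Q$,

$$\frac{\mathbb Q}{\mathbb P'}=\prod_h\ \prod_{i=0}^{n_h-1}\frac{M}{M-i}\ \cdot\prod_{\text{occurrences }(h,\tau)}\frac{M_h(\tau)}{Mb_h(\tau)} .$$

The smallest positive value of $b_h(\tau)$ satisfies $b_{\min}\ge\beta^{H-2}/(2H)\ge C^{-H/2}$. Also $n\le C^{H/2}$. Given the typed dataset, $\mathbb E_{\mathbb Q}M_h(\tau)\le Mb_h(\tau)+2n$. Jensen's inequality gives

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P')\le2nH\Big(\frac{4n}{M}+\frac{2n}{Mb_{\min}}\Big)\le12H\,C^{-3H/2}<10^{-4}.$$

By Pinsker's inequality, the total variation distance between $\mathbb Q$ and $\mathbb P'$ is at most $0.01$.

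*Step 3: property 1 for (M).* Under $\mathbb Q$, the names of the logged states carry no information about their types. The transitions of the typed dataset are independent, and each contains at most one state of stage $h$. The stage-$h$ types therefore remain independent given the dataset. Unlogged states have $\mathbb E\xi_h=0$ by Lemma 4. A logged live state can appear in two ways.

Suppose it is the current state of a transition. Its type has prior law $b_h$, independently of the action. What is then observed is the reward and whether the next state is live. The likelihood of each such observation is an affine, possibly constant, function of $\sigma_h+\iota$. At stage $H$ this uses Step 1. By claim 1 of Lemma 4, the posterior mean of $\xi_h$ is zero.

Suppose instead that it is the next state of a transition. If $h=2$, its type has law $b_2$. Otherwise, claims 2 and 4 of Lemma 4 show that its conditional law is a mixture of $\rho_h$ and $\gamma_h$. In both cases $\xi_h$ has mean zero.

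*Step 4: property 1 for (T2).* Distinct trajectories are independent, so again only the means need checking. Condition on the behavior policy used and on the whole action sequence. This does not change the transition laws, because actions ignore states. The sequence never contains go twice in a row.

At stage $2$, and after every later stop, the typed state is independent of the past. If it is live, its type has law $b_h$. So, from stage $2$ on, the trajectory splits into independent pieces. Each piece is a single stage, or a go stage followed by a stop stage. The two calculations of Step 3 apply within each piece. ∎

**Proof of Lemma 7.** The case $y=0$ is trivial. Given $\xi$, draw independent signs $\varepsilon_i$ with means $\xi_i$. Unconditionally, the $\varepsilon_i$ are independent fair signs. Jensen's inequality and $2k$-wise independence give

$$\mathbb E\langle y,\xi\rangle^{2k}\le\mathbb E\langle y,\varepsilon\rangle^{2k}=M^{-2k}\sum_j\langle y,\chi_j\rangle^{2k}\le\max_j|\langle y,\chi_j\rangle|^{2k}.$$

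The claim follows from Markov's inequality. ∎

**Proof of Theorem 1.** Draw the labeling and the planted slot at random. Let $\mathcal F^0\subseteq\mathcal F$ be the class that gives all slots coefficient zero. It depends on neither random choice.

*Tie-breaking.* For each convex $\mathcal L$, fix a minimizer $f^{\mathcal L}$ over $\mathcal F^0$, with parameters that vanish on the slots. The oracle returns $f^{\mathcal L}$ whenever it also minimizes $\mathcal L$ over $\mathcal F$. Otherwise it returns any true minimizer.

*The null run.* Run the learner, answering every loss $\mathcal L$ by $f^{\mathcal L}$ and every request for a slot by the zero function. The calls and the output of this *null run* depend only on the dataset and the learner's randomness. If every answer is also correct for the true $\phi$, the null run coincides with the real run.

*Each answer is correct with high probability.* Work under $\mathbb Q$, and condition on the dataset and the learner's randomness. A coordinate request hits the planted slot with probability at most $4^{-k}\le1/N$.

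Now consider a loss $\mathcal L$. It is finite and convex, so it has a subgradient $y$ at $f^{\mathcal L}$ with

$$\langle y,f-f^{\mathcal L}\rangle\ge0\qquad\text{for all }f\in\mathcal F^0 .$$

Fix such a $y$ as a function of $\mathcal L$. The minimum of $\langle y,f\rangle$ over $\mathcal F$ equals $-\sum_h\max_i|\langle y_h,\phi_i\rangle|$. The same formula holds for $\mathcal F^0$ with the slots omitted.

By Lemmas 6 and 7, the two minima agree except with probability $H4^{-k}\le1/N$. When they agree, every $f\in\mathcal F$ satisfies

$$\mathcal L(f)\ge\mathcal L(f^{\mathcal L})+\langle y,f-f^{\mathcal L}\rangle\ge\mathcal L(f^{\mathcal L}).$$

So all the answers are correct with $\mathbb Q$-probability at least $0.9$.

*The null run outputs a poor policy.* Under $\mathbb Q$, each unlogged stage-$2$ state is good with probability $1/2$, independently of the other states and of the output $\hat\pi$. Recall that $n\le M^{1/6}$ and $b_{\min}\ge M^{-1/6}$. Hoeffding's inequality with deviation $M^{2/3}$ shows that the following both hold with probability at least $0.98$:

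- $|M_h(\tau)-Mb_h(\tau)|\le0.01\,Mb_h(\tau)$ for all $h$ and $\tau$;
- $\sum_{s\in\mathcal S_2}\hat\pi(\text{the suboptimal action}\mid s)\ge0.45M$.

On this event the labeling is valid, and each stage-$2$ state is reached with probability at least $1/(1.01M)$. Hence $\hat\pi$ takes the suboptimal action at stage $2$ with probability at least $0.4$. Since $q^{\hat\pi}\le q^\star$, Lemma 5 gives

$$v^\star(s_1)-v^{\hat\pi}(s_1)\ge0.4\cdot\frac\Delta2\ge\frac1{25e^2}>\frac1{200}.$$

All of these events hold together with $\mathbb Q$-probability at least $0.88$. By Lemma 6, they hold with true probability at least $0.77$. Averaging yields a valid labeling and a slot for which the real run fails with probability at least $1/2$. By Lemma 5, that instance satisfies the assumptions. ∎

## Appendix B: Analysis of the Learners

Every fit uses fresh samples. We divide the failure probability among the fits and the final empirical average, and work on the event that all of them succeed.

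**Proof of Theorem 2.** Apply Assumption 3 to the policy that follows $\pi^b$ and switches to $\hat\pi$ at stage $u$. This shows that each ratio in (2) is at most $C$ almost surely. Hence $|Y|\le2C^{\ell-1}$.

Let $e_h=\hat q_h-q_h^{\hat\pi}$. The function $q_h^{\hat\pi}$ depends only on later stages, so it is fixed before the stage-$h$ fit. Importance weighting gives

$$\mathbb E[Y\mid S_h,A_h]-q_h^{\hat\pi}(S_h,A_h)=\mathbb E_{\hat\pi}[e_t(S_t,A_t)\mid S_h,A_h].$$

Apply (1) with $f=q_h^{\hat\pi}$, then Jensen's inequality and Assumption 3. This gives

$$\mathbb E_{\mu_h}e_h^2\le C\,\mathbb E_{\mu_t}e_t^2+\zeta,\qquad\text{and hence}\qquad\mathbb E_{\mu_h}e_h^2\le HC^{H/\ell}\zeta .$$

Choose $\zeta=\epsilon^2/(4H^3C^{2+H/\ell})$. Lemma 10 bounds the suboptimality by $\epsilon$, and Lemma 9 gives the sample size. ∎

**Proof of Lemma 8.** Suppose $w_{h-1}$ has been constructed. We run online gradient ascent [Zinkevich, 2003] over $\mathcal G_h$, starting from $g_1=0$.

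*The response to $g_t$.* Let $u_t=\mathbb 1\{g_t>0\}$. Define a policy $\pi_t$ at stage $h$ as follows. It draws $a\sim\pi(\cdot|s)$ and keeps it if $g_t(s,a)\le0$. Otherwise it plays a minimizer of $g_t(s,\cdot)$. Put

$$\Lambda_t(g)=\mathbb E[w_{h-1}(S,A)\,g(S',\pi_t)]-K\,\mathbb E_{\mu_h}[u_tg].$$

At every state,

$$g_t(s,\pi_t)\le\max\{0,\min_ag_t(s,a)\}\le(u_tg_t)(s,\pi^b).$$

The right side is nonnegative, $w_{h-1}\le K$, and $S'$ has the state marginal of $\mu_h$. Therefore $\Lambda_t(g_t)\le0$.

*The update.* Generate $(X,Z_t)$ by tossing a fair coin.

- On heads, draw $X\sim\mu_h$ and set $Z_t=-u_t(X)/|\mathcal A|$.
- On tails, draw a stage-$(h-1)$ transition and a uniform action $U$. Set $X=(S',U)$ and $Z_t=w_{h-1}(S,A)\,\pi_t(U|S')/K$.

Then $|Z_t|\le1$, the law of $X$ does not depend on $t$, and $\Lambda_t(g)=2K|\mathcal A|\,\mathbb E[Z_tg(X)]$.

Let $g_{t+1}$ be a $(1/T)$-fit to the label $g_t(X)+Z_t/\sqrt T$. Use (1), Jensen's inequality and $\Lambda_t(g_t)\le0$. For every $g\in\mathcal G_h$ they give

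$$\mathbb E(g_{t+1}-g)^2\le\mathbb E(g_t-g)^2-\frac2{\sqrt T}\,\mathbb E[Z_tg(X)]+\frac2T .$$

Summing over $t$ yields $\frac1T\sum_t\Lambda_t(g)\le3K|\mathcal A|/\sqrt T\le\eta$.

Set $w_h=\frac KT\sum_tu_t$, and let $\pi'=\frac1T\sum_t\pi_t$ at stage $h$. Since $\mathcal G_h=-\mathcal G_h$, inequality (3) follows.

*Closeness of the policies.* Taking $g=1$ in (3) gives $\mathbb E_{\mu_h}w_h\le1+H\eta\le2$. By construction,

$$\pi'(a|s)\ge\pi(a|s)\big(1-w_h(s,a)/K\big).$$

So the two policies can be coupled to take the same action unless a coin of bias $w_h(S_h,A_h)/K$, tossed along the trajectory of $\pi$, lands heads.

Start both from $\mu_{h_0}$. The trajectory of $\pi$ then has the marginals of a memoryless policy. By Assumption 3, some coin lands heads with probability at most $2HC/K$. Returns lie in $[0,1]$, which proves (4). ∎

**Proof of Theorem 3.** It suffices to consider marginal data.

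*Evaluation.* Take $K=6HC/\epsilon$ and $\eta=\epsilon/(3H)$. The Bellman equation for $\pi'$ gives

$$\sum_{h=1}^H\mathbb E[w_hR]=\sum_{h=1}^H\Big(\mathbb E_{\mu_h}[w_hq_h^{\pi'}]-\mathbb E\big[w_h\,q_{h+1}^{\pi'}(S',\pi')\big]\Big).$$

By Assumption 1, inequality (3) applies to each $q_h^{\pi'}$. The sum therefore telescopes to $v^{\pi'}(s_1)$ with error at most $H\eta=\epsilon/3$.

By (4), $v^{\pi'}(s_1)$ is within $\epsilon/3$ of $v^{\pi^e}(s_1)$. By Hoeffding's inequality, $O(H^2K^2\epsilon^{-2}\log(2H/\delta))$ further transitions per stage estimate the sum to within $\epsilon/3$.

*Optimization.* Take $K=8H^2C^2/\epsilon$ and $\eta=\epsilon^2/(80H^3C^2)$. Fix $h_0$, and let $e_h=f_h-q_h^{\pi'}$. Then $e_h/2\in\mathcal F_h$, so $e_h^2/4\in\mathcal F_h^{(2)}$. Apply (1) and Jensen's inequality, and then (3):

$$\mathbb E_{\mu_h}[w_he_h^2]\le\mathbb E\big[w_h\,(e_{h+1}^2)(S',\pi')\big]+\eta\le\mathbb E_{\mu_{h+1}}[w_{h+1}e_{h+1}^2]+5\eta .$$

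Since $w_{h_0}=1$, we get $\mathbb E_{\mu_{h_0}}e_{h_0}^2\le5H\eta$. Together with (4), this gives

$$\mathbb E_{\mu_{h_0}}\big|f_{h_0}-q_{h_0}^{\hat\pi}\big|\le\sqrt{5H\eta}+\frac{2HC}K=\frac{\epsilon}{2HC}.$$

Lemma 10 now shows that $\hat\pi$ is $\epsilon$-optimal.

*Costs.* Assumption 3 at $s_1$ implies $|\mathcal A|\le C$, so $T$ is polynomial. Each learner makes $O(H^2T)$ fits. Their weights are at most $K$, their labels are at most $2$ in absolute value, and their accuracies are $1/T$ or $\eta$. By Lemma 9, each needs polynomially many samples. ∎

## Appendix C: Useful Results

**Lemma 9 (Regression gives a fit).** Let $\mathcal G$ be the $\ell_1$-ball class on $D$ features with values in $[-1,1]$. Suppose $w(X)\le B$ and $|w(X)Y|\le B$. Weighted least squares on

$$m\ge128B^2\zeta^{-2}\log(4D^2/\delta)$$

independent samples returns a $\zeta$-fit with probability at least $1-\delta$.

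**Proof.** Let $f\in\mathcal G$ and $e=\hat f-f$. By first-order optimality over a convex class, the empirical mean of $w(\hat f-Y)e$ is at most zero.

This expression is a linear combination of the variables $w\phi_i\phi_j$ and $wY\phi_i$. The absolute values of its coefficients sum to at most $4$. By Hoeffding's inequality and a union bound, the empirical means of all these variables are within $\zeta/8$ of their expectations.

Write $r=\mathbb E[Y|X]-f$. Simultaneously for all $f\in\mathcal G$, we obtain

$$\mathbb E[we^2]\le\mathbb E[wer]+\tfrac\zeta2\le\tfrac12\mathbb E[we^2]+\tfrac12\mathbb E[wr^2]+\tfrac\zeta2 .$$

Rearranging gives (1). ∎

**Lemma 10 (Greedy policies).** Let Assumption 3 hold. Suppose $\hat\pi$ is greedy for $\hat q$ and $\mathbb E_{\mu_h}|\hat q_h-q_h^{\hat\pi}|\le\epsilon'$ for all $h$. Then $v^\star(s_1)-v^{\hat\pi}(s_1)\le2HC\epsilon'$.

**Proof.** Let $e=|\hat q-q^{\hat\pi}|$. The performance difference identity [Kakade and Langford, 2002] and greediness give

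$$v^\star(s_1)-v^{\hat\pi}(s_1)=\sum_h\mathbb E_{\pi^\star}\big[q^{\hat\pi}(S_h,\pi^\star)-q^{\hat\pi}(S_h,\hat\pi)\big]\le\sum_h\mathbb E_{\pi^\star}\big[e(S_h,\pi^\star)+e(S_h,\hat\pi)\big].$$

Each of the $2H$ terms on the right is an expectation under the marginal of a memoryless policy. Each is therefore at most $C\epsilon'$. ∎
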